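# Safe Model-based Reinforcement Learning at Noise-free Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe model-based reinforcement learning enlarges a certified region of attraction by collecting noisy data inside it. The exploration theorem of Berkenkamp, Turchetta, Schoellig and Krause uses at least order $\epsilon^{-2}$ measurements to reach accuracy $\epsilon$, and later guarantees share this factor. We show that in the deterministic model of that theorem the factor can be removed, by letting the system amplify the model error before it is measured. This requires a sensitivity condition, which holds for the inverted pendulum and for generic unstable, controllable systems with invertible state Jacobian. With $d$ state and action variables, our algorithm needs $\tilde O(\epsilon^{-d/\nu})$ measurements for Matérn kernels and $\tilde O(\log^{d+1}(1/\epsilon))$ for the Gaussian kernel. For analytic kernels it certifies the largest $\epsilon$-robust region of attraction of any policy, without a Lyapunov function. We also prove nearly matching lower bounds for the accuracy of the model.

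## 1 Introduction

A learning controller for a physical system must remain able to recover from each experiment that it performs. It can ensure this by acting only inside a certified region of attraction. The size of this region depends on the accuracy of the model, so the cost of accuracy determines how quickly the region grows. If accuracy comes from averaging noisy transitions, each further digit costs a hundred times more data.

Consider, however, an inverted pendulum that is balanced with a poor sensor. Record the torques and feed them to a slightly wrong model. The real pendulum stayed upright, but the simulated one typically falls, and an error of size $\epsilon$ becomes visible after about $\log(1/\epsilon)$ steps. A safe trajectory that is observed coarsely can therefore contain very precise information.

In this paper we turn this observation into an exploration guarantee for nonparametric models. The main difficulty is that the amplifier is itself unknown, so that errors at different points of a trajectory may cancel.

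**Related work.** Berkenkamp et al. [1], building on [2], study deterministic dynamics in a reproducing kernel Hilbert space (RKHS) with noisy measurements. Their Theorem 4 gives safety and the inclusions $\bar R_\epsilon(S_0)\subseteq S_n\subseteq\bar R_0(S_0)$. Here $\bar R_\epsilon(S_0)$ is the set that an $\epsilon$-accurate oracle certifies on a grid with a given Lyapunov function. Their sample size satisfies $n/(\beta_n^2\gamma_n)\gtrsim|\bar R_0(S_0)|/\epsilon^2$, where $\beta_n$ is a confidence width and $\gamma_n$ the information capacity.

The dependence on the grid was removed for unknown constraints in [3]. Guarantees for unknown dynamics with process noise are given in [4] and, without resets, in [5]. These bounds retain the factor $\epsilon^{-2}$. For the Gaussian kernel, [5] uses the lower bounds of [6] to show that its rate is nearly optimal in its model. The limit of safe exploration is described as a fixed point in [7], and our explorable set is a fixed point of a similar kind.

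It is known that instability can give exponential precision. This underlies the feedback code of Schalkwijk and Kailath [8], which Elia [9] related to stabilization. High-precision estimation of finitely many parameters of a chaotic system is studied in [10, 11]. Nonparametric estimation of differential equations from noisy trajectories, without safety constraints, is studied in [12].

**Our contributions.** We obtain the conclusions of [1, Theorem 4] with the following numbers of measurements, for fixed noise level and confidence. A *one-step learner* observes single transitions from chosen states, as the algorithm of [1] does.

| Kernel | Every one-step learner needs, for model accuracy $\epsilon$ | This paper |
|---|---|---|
| Gaussian | $\Omega(\epsilon^{-2})$ | $O\big(\log^{d+1}(1/\epsilon)/(\log\log(1/\epsilon))^{d-1}\big)$ |
| Matérn, $\nu>1$ | $\Omega(\epsilon^{-2-d/\nu})$ | $O\big(\epsilon^{-d/\nu}\log^2(1/\epsilon)\big)$ |

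For analytic kernels we also replace the level sets of one Lyapunov function by the largest robust region of attraction. The price is Assumption 3 below, which is absent from [1]. Safety does not depend on it, and we show that the rates can fail without it.

## 2 Background and Assumptions

As in [1], the system is deterministic,
$$x_{t+1}=f(x_t,u_t)=h(x_t,u_t)+g(x_t,u_t),\tag{1}$$
with $h$ known and $g$ unknown. The state and action sets $\mathcal X\subset\mathbb R^q$ and $\mathcal U\subset\mathbb R^p$ are boxes with rational corners and the origin in their interiors. Leaving $\mathcal X$ is a failure. We call $z=(x,u)$ a *pair*, and write $\mathcal Z=\mathcal X\times\mathcal U$, $\mathcal Z^\circ=\operatorname{int}\mathcal X\times\mathcal U$ and $d=q+p$. Boxes are closed and axis-parallel, with nonempty interior unless stated otherwise. The symbol $|\cdot|$ denotes the maximum norm, and $\|\cdot\|_Q$ the supremum norm on $Q$.

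**Measurements.** A *command* is a law $c(x)=a+Jx$ with an offset $a$ and a gain $J$ from a given countable set $\mathcal J\ni0$. In [1], policies act on the true state, which corresponds to allowing nonzero gains. We also cover $\mathcal J=\{0\}$, where experiments use no exact feedback.

In an *experiment*, the learner places the system at a state that it has certified as safe, which [1] also assumes to be possible. It then applies finitely many commands and measures the final state. Each coordinate of the measurement noise is $\sigma$-sub-Gaussian conditionally on the past. We bound both the number $n$ of measurements and the total number of time steps in experiments.

**Model assumptions.** We consider three types of kernel $k$. Each has a *resolution* $m(\eta)$, defined for $0<\eta\le1/20$.

- *$\nu$-smooth, $\nu>1$.* The RKHS embeds continuously in the Hölder–Zygmund space $\mathcal C^\nu(\mathcal Z)$, and $m(\eta)=\eta^{-1/\nu}$. Examples are the Matérn-$\nu$ kernel and its sum with a linear kernel.
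- *Analytic.* The unit ball of the RKHS extends to uniformly bounded holomorphic functions on a fixed complex neighborhood of $\mathcal Z$, and $m(\eta)=\log(1/\eta)$.
- *Gaussian.* This kernel is analytic, but we use the smaller value $m(\eta)=\log(1/\eta)/\log\log(1/\eta)$.

**Assumption 1 (model class).** The kernel is of one of these types, $h$ is $C^1$ with $h(0)=0$, and $f$ belongs to
$$\mathcal F=\{h+g' : g'(0)=0,\ \|g'_j\|_k\le B_g\text{ for } j=1,\dots,q\}.$$

The members of $\mathcal F$ are $C^1$ and have a common Lipschitz constant $L\ge1$.

**Initial safe policy.** Learning starts from a local controller.

**Assumption 2 (initial policy).** We are given a connected open set $\mathcal X_0\subset\mathcal X$ containing $0$, and a continuous policy $\pi_0:\mathcal X_0\to\mathcal U$ with $\pi_0(0)=0$. Under $\pi_0$ the origin is asymptotically stable, and every trajectory from $\mathcal X_0$ stays in $\mathcal X_0$ and converges to it.

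For a set $W$ of pairs, let $\mathcal R(W)$ consist of $\mathcal X_0$ and all states that can be steered into $\mathcal X_0$ using only pairs in $W$. Put $W_0=\emptyset$, and let $W_{l+1}$ be the connected component of $0$ in $\mathcal Z^\circ\cap f^{-1}(\mathcal R(W_l))$. The *explorable set* is $\mathcal W=\bigcup_lW_l$. It is unknown to the learner.

**Loops.** A *loop* is a finite sequence of commands that takes the origin back to the origin through pairs in the interior of $\mathcal W$. Its *matrix* is the derivative of the final state with respect to the initial state. It is *regular* if the derivative of the final state with respect to the offsets has rank $q$. Such loops are a standard tool in nonlinear control [13].

**Assumption 3 (sensitivity).** The Jacobian $\partial_xf$ is invertible on $\mathcal W$. For every $\xi\ne0$ there is a regular loop whose matrix $M$ satisfies $|M\xi|>|\xi|$.

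Invertibility is automatic when (1) is a sampled smooth differential equation. Section 4 gives conditions for the second part. The learner does not need to know the loops.

## 3 Theory

We first certify a region of attraction from a set of models and construct a policy for it. We then describe how data are collected and state the exploration guarantee. Like the theoretical algorithm of [1], ours is idealized, and we do not bound its computational cost.

**Region of attraction.** The data consist of *records*. A record contains an initial state, a sequence of commands, estimates $\hat x_t$ of the resulting states, and a tolerance $r$. A model $f'\in\mathcal F$ is *consistent* with the record if its own trajectory, from the same state under the same commands, satisfies $|x'_t-\hat x_t|\le r$ throughout.

Let $\mathcal F_n$ be the set of models consistent with all estimates completed after $n$ measurements, and put
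$$F_n(z)=\{f'(z):f'\in\mathcal F_n\},\qquad w_n(z)=\sup_{f'\in\mathcal F_n}|f'(z)-f(z)|.$$
We apply the robust reachability recursion of [14]:
$$\mathcal R_n^0=\mathcal X_0,\qquad \mathcal S_n^t=\{z\in\mathcal Z:F_n(z)\subseteq\mathcal R_n^t\},\qquad \mathcal R_n^{t+1}=\mathcal X_0\cup\{x:\exists u,\ (x,u)\in\mathcal S_n^t\}.\tag{2}$$
The certified states and pairs are $\mathcal R_n=\bigcup_t\mathcal R_n^t$ and $\mathcal S_n=\bigcup_t\mathcal S_n^t$. The sets in (2) increase with both $t$ and $n$.

**Policy optimization.** Let $\pi_n=\pi_0$ on $\mathcal X_0$. At any other $x\in\mathcal R_n$, let $\pi_n(x)$ be an action $u$ with $(x,u)\in\mathcal S_n^t$ for the smallest possible $t$. This policy need not be continuous.

**Theorem 1.** *If $f\in\mathcal F_n$, then $\mathcal R_n$ is forward invariant under $\pi_n$ and all its trajectories converge to the origin. Every $(x,u)\in\mathcal S_n$ satisfies $x\in\mathcal R_n$ and $f(x,u)\in\mathcal R_n$.*

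The proof is in Appendix A.1.

**Collecting measurements.** For a box $Q$ with center $o$ and half-widths $s_j$, let $\chi_Q(\theta)=(o_j+s_j\cos\theta_j)_j$ for $\theta\in[0,\pi]^d$. The *grid of order $G$* on $Q$ is the image of $\{0,\pi/G,\dots,\pi\}^d$.

A *probe* $(Q,\mathbf c,\mathbf b,K)$ consists of a possibly degenerate rational box $Q\subseteq\mathcal Z$, two finite command sequences with rational offsets, and a rational matrix $K$. A *run* of the probe from $z\in Q$ has three phases.

1. Apply the pair $z$.
2. Apply the commands $\mathbf c$.
3. *Hold:* apply $\mathbf b$ a total of $T$ times. In each repetition, shift its vector of offsets by $K\hat x$, where $\hat x$ is the state estimate at the start of that repetition.

There are countably many probes. Fix an enumeration in which the first has $Q=\mathcal Z$.

> **Algorithm 1: SafeAmplifiedLearning**
>
> **Input:** $\mathcal F$, $\mathcal X_0$, $\pi_0$, $\sigma$, accuracy $\epsilon\in(0,1/20]$, confidence $\delta\in(0,1)$.
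>
> In round $i=1,2,\dots$, set $r=1/i$, $G=i\lceil m(\epsilon)\rceil$ and $T=i\lceil\log(1/\epsilon)\rceil$. Run each of the first $i$ probes from every point of its grid of order $G$ that lies in $\mathcal S_n$, with the following rules.
>
> - **Estimation.** To estimate a new state, execute the run up to that state $\max\{1,\lceil2\sigma^2r^{-2}\log(4ql^2/\delta)\rceil\}$ times with identical commands, and average the measurements. Here $l$ counts all estimates so far, including this one. Add the estimate to the record of the run, with tolerance $r$.
> - **Safety check.** Apply the next command $c$ only if $(x,c(x))\in\mathcal S_n$ for every $x$ within $r$ of the current estimate. Otherwise end the run.

We compare the algorithm with two baselines.

The first is the oracle of [1]. It uses a grid and a Lyapunov function $v$, with Lipschitz constant $L_v$ in the 1-norm. From an upper bound $a$ on $v\circ f$ it builds a set of pairs $\bar R[a]$, and $\bar R_\epsilon(S_0)=\bar R[v\circ f+\epsilon]$. The definition is recalled in Appendix A.3. Our learner can form $\bar R[\bar v_n]$, where $\bar v_n(z)=\sup v(F_n(z))$.

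The second baseline is the set $\mathcal R^\epsilon_{\max}$ obtained from (2) when $F_n(z)$ is replaced by the closed ball of radius $\epsilon$ around $f(z)$. It consists of the states from which some policy reaches $\mathcal X_0$ in bounded time despite disturbances of size $\epsilon$. In particular, $\mathcal R^0_{\max}$ is the largest region of attraction of any policy.

**Theorem 2.** *Under Assumptions 1 and 2, with probability at least $1-\delta$, Algorithm 1 satisfies for all $n$:*

*(i) $f\in\mathcal F_n$, and $\mathcal R_n$ is a region of attraction under $\pi_n$.*

*(ii) Every applied pair lies in the current set $\mathcal S_n$, and $f(\mathcal S_n)\subseteq\mathcal R_n$.*

*Suppose that Assumption 3 also holds. Let $\mathcal K=\mathcal Z$ if the kernel is analytic, and otherwise let $\mathcal K$ be any compact subset of $\mathcal W$. There is a constant $C$, independent of $\epsilon$, $\delta$ and $\sigma$, such that with*
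$$H_\epsilon=m(\epsilon)^d\log(1/\epsilon),\qquad n^*=C\,H_\epsilon\big(1+\sigma^2\log(H_\epsilon/\delta)\big),$$
*the following hold on the same event for all $n\ge n^*$.*

*(iii) $w_n\le\epsilon$ on $\mathcal K$.*

*(iv) Simultaneously for all Lyapunov functions and grids with $\bar R_0(S_0)\subseteq\mathcal K$,*
$$\bar R_{qL_v\epsilon}(S_0)\subseteq\bar R[\bar v_n]\subseteq\bar R_0(S_0).$$

*(v) If the kernel is analytic, then $\mathcal R^\epsilon_{\max}\subseteq\mathcal R_n\subseteq\mathcal R^0_{\max}$.*

*These guarantees are reached within $Cn^*\log(1/\epsilon)$ time steps.*

Parts (i), (ii) and (iv) correspond to the three parts of [1, Theorem 4], after rescaling $\epsilon$. For analytic kernels the condition in (iv) always holds, and $C$ does not depend on the grid or the Lyapunov function. For $\nu$-smooth kernels, Lemma 4 shows that $\bar R_0(S_0)$ is a compact subset of $\mathcal W$ whenever the oracle's level sets are valid Lyapunov certificates. The constant then depends on $\mathcal K$, and it is uniform over all grids whose baselines lie in $\mathcal K$.

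The proof examines a grid point $z$ at which a consistent model has nearly its largest error. It compares two runs that use the same commands before holding. The first passes through $z$, and the second starts at a known state close to $f(z)$. The later model errors are almost equal in the two runs, so they cancel in the difference. Only the amplified error at $z$ remains, and it is too large for the model to be consistent with both holding phases.

## 4 Examples and Lower Bounds

**Sensitive systems.** Let $A=\partial_xf(0)$ and $B=\partial_uf(0)$.

**Proposition 1.** *Suppose that $\partial_xf$ is invertible on $\mathcal Z$ and $(A,B)$ is controllable. Assumption 3 holds in each of the following cases.*

*(a) For some $J\in\mathcal J$, all eigenvalues of $A+BJ$ have modulus greater than one. Such a $J$ always exists if $\mathcal J$ contains all rational gains.*

*(b) $\mathcal J=\{0\}$, and $f$ is the pendulum $\ddot\psi=a\sin\psi-b\dot\psi+u$, with $a>0$ and $b\ge0$, sampled with piecewise constant input.*

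*(c) $\mathcal J=\{0\}$, the kernel is Gaussian or Matérn, $A$ has spectral radius greater than one, and $g$ lies outside a set that is nowhere dense in the RKHS norm.*

So with unrestricted feedback on the true state, invertibility and controllability suffice. Without such feedback, one unstable mode generically suffices in addition. The argument for (b) and (c) resembles the pinching and twisting conditions of [15].

**Lower bounds.** Let the noise be independent $\mathcal N(0,\sigma^2I)$ with $\sigma>0$. Call a learner *sound* if two conditions hold. On each system in $\mathcal F$, its reported set $\mathcal F_n$ contains that system with probability at least $7/8$. On each system that also satisfies Assumption 2, its reported region lies in $\mathcal R^0_{\max}$ with probability at least $7/8$. To *achieve* a goal means to meet it with probability at least $7/8$. The learner is not required to explore safely.

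**Theorem 3.** *Let the kernel be Gaussian or Matérn, and let $\mathcal K$ be a box. The following hold for sound learners as $\epsilon\to0$.*

*(a) Let $f=h=2x+u$, $\mathcal X=[-2,2]$, $\mathcal U=[-1,1]$, $\mathcal X_0=(-\frac14,\frac14)$ and $\pi_0(x)=-2x$. A one-step learner needs $\Omega(\sigma^2\epsilon^{-2})$ measurements to achieve (v).*

*(b) For the Matérn-$\nu$ kernel and any $f\in\mathcal F$ with $\max_j\|g_j\|_k<B_g$, every learner needs $\Omega(\epsilon^{-d/\nu})$ time steps to achieve (iii). A one-step learner needs $\Omega(\sigma^2\epsilon^{-2-d/\nu})$.*

*(c) For the Gaussian kernel and fixed $\sigma$, suppose that on each $f\in\mathcal F$ a learner achieves (iii) for all $\epsilon\le1/20$ and all $n\ge C_f\,b(\epsilon)$, where $b\ge1$. Then $b(\epsilon)=\Omega(H_\epsilon)$.*

*(d) Let $\mathcal J=\{0\}$, $\max_j\|g_j\|_k<B_g$ and $f(\mathcal Z)\subset\operatorname{int}\mathcal X$, and let $f$ be $\frac12$-Lipschitz in $x$. Every learner needs $\Omega(\sigma^2\epsilon^{-2})$ measurements to achieve (iii).*

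The system in (a) satisfies all our assumptions. For the Gaussian kernel, Algorithm 1 therefore certifies its region of attraction with polylogarithmically many measurements, while every one-step learner needs polynomially many.

By (b), the Matérn bound on time steps is optimal up to logarithms. By (c), the Gaussian bound on measurements is optimal up to a factor $\log\log(1/\epsilon)$. This comparison is not vacuous. If $h$ is linear and controllable with all eigenvalues of modulus greater than one, and $B_g$ is small, then all members of $\mathcal F$ satisfy our assumptions with a common linear $\pi_0$. Part (d) shows that Assumption 3 cannot simply be deleted.

## 5 Conclusion

For sensitive deterministic systems, measurement noise adds only logarithmic factors to the cost of safe exploration. For analytic kernels this gives the largest robust region of attraction from polylogarithmically many measurements.

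The result relies on two features of the model in [1], exact determinism and exact placement at certified states. It does not cover the process noise of [4, 5]. The constant $C$ depends on the system, comes from compactness and enumeration, and may be very large. For kernels of finite smoothness we give no rate up to the boundary of $\mathcal W$.

## A Proofs

Constants $C$ may change from line to line. They never depend on $\epsilon$, $\delta$, $\sigma$, the noise realization, or the competing model $f'$.

### A.1 Stability verification

Let $\mathcal E$ be the event that every estimate is within its tolerance of the true state.

**Lemma 1.** *$\mathbb P(\mathcal E)\ge1-\delta$, and on $\mathcal E$ we have $f\in\mathcal F_n$ for all $n$.*

*Proof.* The executions used for one estimate all end in the same state, and their number is fixed before the first of them. By the sub-Gaussian martingale inequality and a union bound over coordinates, the $l$-th estimate is the first to fail with probability at most $2q\cdot\delta/(4ql^2)$. These probabilities sum to less than $\delta$. The second claim is the definition of consistency. ∎

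*Proof of Theorem 1.* We have $f(z)\in F_n(z)$. Hence $\pi_n$ maps $\mathcal R_n^{t+1}\setminus\mathcal X_0$ into $\mathcal R_n^t$. Each trajectory from $\mathcal R_n$ thus enters $\mathcal X_0$ without leaving $\mathcal R_n$, and Assumption 2 applies from then on. The last claim follows from (2). ∎

Sections A.3 to A.5 work on the event $\mathcal E$.

### A.2 Kernel model

Each resolution is nonincreasing and at least one. It satisfies $\eta\,m(\eta)\to0$ as $\eta\to0$, and $m(\kappa\eta)\le C_\kappa m(\eta)$ for fixed $\kappa\in(0,1]$. We write $\Delta=f'-f$ for $f'\in\mathcal F$. The first lemma uses Chebyshev grids in the manner of [16].

**Lemma 2.** *For each box $Q\subseteq\mathcal Z$ there is $C_Q$ such that, for all $\eta\le1/20$ and all $\theta,\theta'$,*
$$|\Delta(\chi_Q(\theta))-\Delta(\chi_Q(\theta'))|\le C_Q\big(m(\eta)\,|\theta-\theta'|\,\|\Delta\|_Q+\eta\big).$$

*Proof.* The left side is at most $2\|\Delta\|_Q$. So we may assume that $m(\eta)|\theta-\theta'|$ is below a small constant depending on $Q$. We treat each coordinate of $\Delta$ separately. Its RKHS norm is at most $2B_g$.

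In the $\nu$-smooth case, both points lie in a cube within $Q$ of side $s=s_Q\eta^{1/\nu}$, where $s_Q$ is the shortest side of $Q$. By Whitney's approximation theorem, a polynomial $P$ of degree at most $\lfloor\nu\rfloor$ is within $Cs^\nu\le C\eta$ of $\Delta$ on this cube. Markov's inequality gives $|\nabla P|\le C(\|\Delta\|_Q+\eta)/s$ there. This proves the claim.

In the analytic case, the truncated tensor Chebyshev series on $\mathcal Z$ converges geometrically. So a polynomial $P$ of degree at most $Cm(\eta)$ is within $\eta$ of $\Delta$.

In the Gaussian case, the reproducing property gives an entire extension with $|\Delta(x+iy)|\le Ce^{C|y|^2}$. Cauchy's estimate at radius $\sqrt j$ bounds the homogeneous Taylor term of degree $j$ by $(C/j)^{j/2}$ on $\mathcal Z$. Degree $Cm(\eta)$ again suffices.

In these last two cases, Bernstein's inequality shows that the trigonometric polynomial $P\circ\chi_Q$ has Lipschitz constant at most $Cm(\eta)(\|\Delta\|_Q+\eta)$. The claim follows. ∎

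**Lemma 3.** *For an analytic kernel and a box $Q\subseteq\mathcal Z$, there are $C\ge1$ and $\alpha\in(0,1]$ with $\|\Delta\|_{\mathcal Z}\le C\|\Delta\|_Q^\alpha$.*

*Proof.* The complex neighborhood contains a product of open ellipses $\Omega_j$ around the sides of $\mathcal Z$. Divide $\Delta$ by a constant so that it is bounded by one there. Let $I_j$ be the $j$-th side of $Q$. By the two-constants theorem, a holomorphic function bounded by $1$ on $\Omega_j$ and by $\eta\le1$ on $I_j$ is bounded by $\eta^{\alpha_j}$ on the $j$-th side of $\mathcal Z$. Here $\alpha_j>0$ is the minimum over that side of the harmonic measure of $I_j$ in $\Omega_j\setminus I_j$, taken to be one on $I_j$. Apply this to one variable at a time, and take $\alpha=\prod_j\alpha_j$. ∎

### A.3 Safe exploration

**Baseline.** We recall the oracle of [1]. Let $v:\mathbb R^q\to[0,\infty)$ be Lipschitz and vanish only at $0$, and let $\mathcal V(c)=\{v\le c\}$. Let $\mathcal Z_\tau=\mathcal X_\tau\times\mathcal U_\tau$ be a finite grid with state mesh $\tau$. Let $\Pi_L$ be a class of $L_\pi$-Lipschitz policies, let $L_f$ be a Lipschitz constant of $f$ in the 1-norm, and put $L_{\Delta v}=L_vL_f(L_\pi+1)+L_v$. The set $S_0$ is the graph of the initial policy over a level set. For a function $a$ on pairs, define
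$$\mathcal D_a(S)=S_0\cup\{z'\in\mathcal Z_\tau:\exists z=(x,u)\in S,\ a(z)-v(x)+L_{\Delta v}\|z-z'\|_1<-L_{\Delta v}\tau\}.$$
Let $c_a(S)$ be the supremum of the levels $c$ for which some $\pi\in\Pi_L$ has $(x,\pi(x))\in\mathcal D_a(S)$ at all nonzero $x\in\mathcal V(c)\cap\mathcal X_\tau$. Put
$$R_a(S)=S\cup\{z'=(x',u')\in\mathcal Z_\tau: v(x')\le c_a(S),\ \exists z\in S,\ a(z)+L_vL_f\|z-z'\|_1\le c_a(S)\}.$$
The set $\bar R[a]$ is the union of the iterates of $R_a$ from $S_0$. The definitions give
$$S'\subseteq S\ \text{ and }\ a\le a'\text{ on }S'\quad\Longrightarrow\quad R_{a'}(S')\subseteq R_a(S).\tag{3}$$

Call a level $c$ *valid* if $\mathcal V(c)\subset\operatorname{int}\mathcal X$, the sets $\mathcal V(c')$ are connected for $c'\le c$, and some continuous policy $\pi$ with $\pi(0)=0$ strictly decreases $v$ on $\mathcal V(c)\setminus\{0\}$. This decrease is what the grid test of [1] is meant to certify.

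**Lemma 4.** *(a) The set $\mathcal W$ is relatively open in $\mathcal Z$, the set $\mathcal R(\mathcal W)$ is open, and $f(\mathcal W)\subseteq\mathcal R(\mathcal W)$. Any connected subset of $\mathcal Z^\circ$ that meets $\mathcal W$ and is mapped into $\mathcal R(\mathcal W)$ lies in $\mathcal W$. In particular, $\mathcal W$ contains the graph of $\pi_0$.*

*(b) Suppose that the initial level is valid under the initial policy, and that all levels used in constructing $\bar R_0(S_0)$ are valid. Then $\bar R_0(S_0)$ is a compact subset of $\mathcal W$.*

*Proof.* (a) If $W\subseteq\mathcal Z^\circ$ is relatively open, then $\mathcal R(W)$ is open, since the same actions work from nearby states. By induction, the sets $W_l$ are relatively open and increasing. The relatively open sets $\mathcal Z^\circ\cap f^{-1}(\mathcal R(W_l))$ increase to $\mathcal Z^\circ\cap f^{-1}(\mathcal R(\mathcal W))$. By compactness, any arc from $0$ in this union lies in one of them. So $\mathcal W$ is the component of $0$ in the union, which gives the claims.

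(b) Let $c$ be valid with policy $\pi$. Suppose that the compact set $\mathcal V(c)\setminus\mathcal R(\mathcal W)$ is nonempty, and let $x\neq0$ minimize $v$ on it. The graph of $\pi$ over $\mathcal V(v(x))$ is connected, contains $0$, and is mapped into $\{v<v(x)\}\subseteq\mathcal R(\mathcal W)$. By (a) it lies in $\mathcal W$, so $x\in\mathcal R(\mathcal W)$, a contradiction.

Thus $\mathcal V(c)\subseteq\mathcal R(\mathcal W)$, and the graph of $\pi$ over $\mathcal V(c)$ lies in $\mathcal W$. In particular $S_0\subseteq\mathcal W$. If the oracle adds $z'$ with witness $z\in\mathcal W$ at level $c$, then $v\circ f\le c$ on the segment from $z$ to $z'$. Hence $z'\in\mathcal W$ by (a). Finally, $S_0$ is compact and only finitely many pairs are added. ∎

Say that a property holds *eventually* if it holds from some round onward, and this round does not depend on $\epsilon$, $\delta$, $\sigma$ or the noise. Balls $\mathbb B(z,a)$ of pairs are taken within $\mathcal Z$.

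**Lemma 5.** *Every compact subset of $\mathcal W$ is eventually contained in $\mathcal S_n$.*

*Proof.* In round $i$, the grid of the first probe has mesh at most $C/i$. At each of its certified points, the first estimate gives $w_n\le2/i$. Since $w_n$ is $2L$-Lipschitz, we obtain the following.

(∗) If $\mathbb B(z,a)\subseteq\mathcal S_n$ at the start of a round $i\ge C/a$, then $w_n\le C/i$ on $\mathbb B(z,a/2)$ at its end.

We prove the lemma for compact subsets of $W_l$ by induction on $l$. The case $l=0$ is empty. Assume the claim for $l$. By (∗), $w_n\to0$ locally uniformly on $W_l$, at a deterministic rate in the round number.

Every state in $\mathcal R(W_l)$ then has a neighborhood that eventually lies in $\mathcal R_n^t$ for a fixed $t$. This follows by induction along its path to the open set $\mathcal X_0$. Indeed, if $(x,u)\in W_l$ and a neighborhood of $f(x,u)$ eventually lies in $\mathcal R_n^t$, then a neighborhood of $x$ eventually lies in $\mathcal R_n^{t+1}$.

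Let $\mathcal K\subset W_{l+1}$ be compact. Enlarge it within $W_{l+1}$ to a connected compact set containing $0$. There are $a>0$ and $t$ such that the closed $a$-neighborhood of $f(\mathcal K)$ eventually lies in $\mathcal R_n^t$. From then on, $z\in\mathcal K$ and $w_n(z)\le a/2$ imply $\mathbb B(z,a/(2L))\subseteq\mathcal S_n$. In all sufficiently late rounds, (∗) gives $w_n\le a/2$ on $\mathbb B(z,a/(4L))$ one round later.

We have $w_n(0)=0$. Each point of $\mathcal K$ is joined to $0$ by a chain in $\mathcal K$ with steps at most $a/(4L)$, and the lengths of these chains can be bounded uniformly. So $\mathcal K$ is certified after a bounded number of further rounds. ∎

### A.4 Amplification of model errors

This section uses Assumption 3. The *unstable projector* of a matrix is its spectral projector for the eigenvalues of modulus greater than one.

**Lemma 6.** *There are finitely many pairs of regular loops $(\mathbf n_j,\mathbf b_j)$, with matrices $N_j$ and $M_j$, such that the unstable projectors $P_j$ of $M_j$ are nonzero and $\bigcap_j\ker(P_jN_j)=\{0\}$.*

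*Proof.* By compactness of the unit sphere, there are $\lambda>1$ and a finite set $\mathcal M$ of matrices of regular loops with $\max_{M\in\mathcal M}|M\xi|\ge\lambda|\xi|$ for all $\xi$. Let $\mathcal G$ be the set of their nonempty products. Each product is the matrix of a concatenated loop, which is regular because its last part is.

Fix $\xi\ne0$. The span $V$ of $\mathcal G\xi$ is nonzero and invariant. For each $s$, some product of length $s$ has norm at least $\lambda^s$ on $V$. The Berger–Wang theorem [17] states that, for a finite set of matrices,
$$\lim_{s\to\infty}\max\|M_1\cdots M_s\|^{1/s}=\limsup_{s\to\infty}\max\varrho(M_1\cdots M_s)^{1/s},$$
where $\varrho$ is the spectral radius and the maxima range over all products of length $s$. So some $M\in\mathcal G$ has $\varrho(M|_V)>1$. Its unstable projector $P$ does not vanish on $V$, and hence $PN\xi\ne0$ for some $N\in\mathcal G$. The intersection of all such kernels is therefore trivial, and finitely many suffice. ∎

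We next construct a compact set that will contain both the starting points of the runs and all pairs that they visit.

**Lemma 7.** *Every compact $\mathcal K\subset\mathcal W$ lies in a finite union $\mathcal K'\subset\mathcal W$ of rational boxes with the following properties. Its interior contains $0$ and the pairs of the loops in Lemma 6. For each $z\in\mathcal K'$, a nonempty sequence of constant commands steers $f(z)$ exactly to the origin through pairs in $\operatorname{int}\mathcal K'$.*

*Proof.* Enlarge $\mathcal K$ so that its interior contains $0$ and the pairs of the loops. Apply the implicit function theorem to one of these regular loops. It gives an open neighborhood $O_0$ of the origin whose states can be steered exactly to $0$ through $\operatorname{int}\mathcal K$. Define
$$V_t=\{z\in\mathcal W:f(z)\in O_t\},\qquad O_{t+1}=O_0\cup\{x:\exists u,\ (x,u)\in V_t\}.$$
The sets $V_t$ are relatively open and increasing. They cover $\mathcal W$: by Lemma 4(a), $f(z)$ can be steered within $\mathcal W$ to $\mathcal X_0$, and then by $\pi_0$ to $O_0$.

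Choose $t_0$ and a finite union of rational boxes $\mathcal K_{t_0}$ with $\mathcal K\subseteq\mathcal K_{t_0}\subseteq V_{t_0}$. Suppose that $\mathcal K_t\subseteq V_t$ is given, with $t\ge1$. The compact set $f(\mathcal K_t)\setminus O_0$ is covered by the state projections of the interiors of finitely many rational boxes in $V_{t-1}$. Let $\mathcal K_{t-1}$ be their union.

Then $f(\mathcal K_0)\subseteq O_0$, and $\mathcal K'=\bigcup_t\mathcal K_t$ contains the required paths in its interior. Any given path can be realized by constant commands, and can be extended by the pair $0$. ∎

Fix $\mathcal K'$. For a model $f'$, put $E=\|\Delta\|_{\mathcal K'}$. In a run, let $x_t$ be the true state, $x'_t$ the state of the model, $e_t=x'_t-x_t$, and $z'_t=(x'_t,c_t(x'_t))$. Then
$$e_{t+1}=A_te_t+\Delta(z'_t),\tag{4}$$
where $A_t$ is the Jacobian of $x\mapsto f(x,c_t(x))$ averaged over the segment from $x_t$ to $x'_t$. If $f'$ is consistent with the run, then $|e_t|\le2r$.

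The next lemma is an invariant cone argument of the kind used in hyperbolic dynamics.

**Lemma 8.** *Let $\mathbf b$ be one of the loops $\mathbf b_j$, with matrix $M$ and unstable projector $P$. There are $C_1$ and $\lambda>1$ such that, for every $\vartheta>0$, one can choose $\rho,r_0>0$ and rational $\tilde{\mathbf b},K$ with the following property.*

*Suppose that $\mathcal K'\subseteq\mathcal S_n$ and $r\le r_0$, and that a run starts to hold with $(\tilde{\mathbf b},K)$ at a true state of norm at most $\rho$. Then the run is completed. For every model consistent with it, the discrepancy $e$ at the start of holding satisfies*
$$|Pe|\le\vartheta|e|+C_1(E+\lambda^{-T}).$$

*Proof.* Choose $1<\mu<\lambda<\Lambda$, all below the moduli of the unstable eigenvalues. There is a norm $\|\cdot\|$ in which $M$ expands the range of $P$ by at least $\Lambda$, and has norm at most $\mu$ on $\ker P$. For $\vartheta'\in(0,1]$, define
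$$\Psi(e)=\|Pe\|-\vartheta'\|e-Pe\|.$$
Its Lipschitz constant is bounded independently of $\vartheta'$, and
$$\Psi(Me)\ge\lambda\Psi(e)+(\Lambda-\lambda)\|Pe\|+\vartheta'(\lambda-\mu)\|e-Pe\|.$$
Hence there is $\zeta>0$, depending on $\vartheta'$, such that $\Psi(M'e)\ge\lambda\Psi(e)$ for all $e$ whenever $\|M'-M\|\le\zeta$. Take $\vartheta'$ to be a sufficiently small multiple of $\min\{\vartheta,1\}$.

Let $U$ be the derivative of the loop's final state with respect to its offsets. It is surjective, so some rational $K$ makes the operator norm of $M+UK$, with respect to $|\cdot|$, at most $1/4$. For small $\rho$, the loop with offsets shifted by $Kx$ maps each $|x|\le\rho$ to a state of norm at most $\rho/2$.

Choose a rational $\tilde{\mathbf b}$ close enough to $\mathbf b$, and $r_0\le\rho$ small enough. Using $\tilde{\mathbf b}$ and $K\hat x$ then changes the final state by at most $\rho/2$. So every repetition starts in the ball of radius $\rho$. All pairs in the safety checks are within $O(\rho)$ of the pairs of the loop. For small $\rho$ they lie in $\mathcal K'$, and the run is completed.

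Let $e^{(s)}$ be the discrepancy after $s$ repetitions. Composing (4) over one repetition gives
$$e^{(s+1)}=M^{(s)}e^{(s)}+\omega_s,\qquad|\omega_s|\le CE.$$
Here $C$ depends only on $L$ and on the length and gains of the loop. Since $f$ is $C^1$, we have $\|M^{(s)}-M\|\le\zeta$ if $\rho$ was chosen small enough. Thus $\Psi(e^{(s+1)})\ge\lambda\Psi(e^{(s)})-CE$, and
$$\Psi(e^{(0)})\le\lambda^{-T}\Psi(e^{(T)})+\frac{CE}{\lambda-1}.$$
Since $|e^{(T)}|\le2r\le2$, the claim follows, with $C_1$ independent of $\vartheta$. ∎

**Proposition 2.** *There is $C_*$ such that the following holds for every $\eta\le1/20$. If a round satisfies*
$$i\ge C_*,\qquad G\ge C_*m(\eta),\qquad T\ge C_*\log(1/\eta),$$
*then $w_n\le\eta$ on $\mathcal K'$ at its end.*

*Proof.* Take $C_1$ and $\lambda$ that work in Lemma 8 for all the loops $\mathbf b_j$.

*Step 1: a finite family of probes.* Fix $z^\circ\in\mathcal K'$. Take the return path from $y^\circ=f(z^\circ)$ given by Lemma 7. Its Jacobian $D$ is invertible by Assumption 3. Let $\mathbf c_j$ be this path, followed by $\mathbf n_j$ and by $s$ copies of $\mathbf b_j$. Write $\ell=\ell_j$ for its length, and $\Phi_{j,t}$ for the derivative of its final state with respect to its state at time $t$. Then
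$$P_j\Phi_{j,0}=M_j^sP_jN_jD.$$
The map $\xi\mapsto(P_jN_jD\xi)_j$ is injective, and $M_j^s$ expands the range of $P_j$ exponentially in $s$. So we can fix $s$ with
$$\max_j|P_j\Phi_{j,0}\xi|\ge(8C_1+12)|\xi|\quad\text{for all }\xi.\tag{5}$$

Consider any commands with the same gains as $\mathbf c_j$. By (4), there is $C_2$ such that $|e_0|\le E$ implies $|e_\ell|\le C_2E$, provided that the pairs stay in $\mathcal K'$. Apply Lemma 8 with $\vartheta=1/C_2$. It gives $(\tilde{\mathbf b}_j,K_j)$, radii $\rho_j$ and a common tolerance $r_0$. Around each pair of the path $\mathbf c_j$, fix a box $Q_{j,t}\subseteq\mathcal K'$ centered at that pair.

Now choose a small rational box $Y$ with $y^\circ$ in its interior, and rational approximations $\tilde{\mathbf c}_j$ of $\mathbf c_j$ with the same gains. Decrease $r_0$ if necessary. By continuity, we can arrange the following whenever $\tilde{\mathbf c}_j$ is applied from a true state in $Y$ and $r\le r_0$.

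- For $t<\ell$, the pairs generated by states within $2r$ of $x_t$ lie in the concentric half of $Q_{j,t}$. Moreover, $|x_\ell|\le\rho_j$.
- Every consistent model with $|e_0|\le E$ satisfies
$$\Big|P_j\Big(e_\ell-\Phi_{j,0}e_0-\sum_{t<\ell}\Phi_{j,t+1}\Delta(z'_t)\Big)\Big|\le E.\tag{6}$$

To see (6), note that by (4) the expression vanishes if the $\Phi_{j,t}$ are replaced by the corresponding products of the $A_t$. These finitely many products can be made arbitrarily close to the $\Phi_{j,t}$, and each multiplies a vector of norm at most $E$.

As $z^\circ$ varies, the sets $f^{-1}(\operatorname{int}Y)$ cover $\mathcal K'$. Keep a finite subcover. For each of its members and each $j$, consider two kinds of probe.

- *Test probes* $(Q,\tilde{\mathbf c}_j,\tilde{\mathbf b}_j,K_j)$, one for each box $Q$ in the union $\mathcal K'$.
- A *reference probe*, which starts in $Y$, applies $\tilde{\mathbf c}_j$, and holds with $(\tilde{\mathbf b}_j,K_j)$. The first command of $\tilde{\mathbf c}_j$ is a constant $\tilde u$, so this is a probe with box $Y\times\{\tilde u\}$.

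This family is finite and independent of $\eta$ and $f'$. Take $C_*$ so large that the round runs all these probes, $r$ is below all the tolerances, $\lambda^{-T}\le\eta$, and $\mathcal K'\subseteq\mathcal S_n$ throughout the round. The last condition is provided by Lemma 5.

*Step 2: a grid point with large error.* Suppose that some $f'$ is consistent at the end of the round and has $E\ge\eta$. Let $Q$ be a box of $\mathcal K'$ on which $|\Delta|$ attains $E$. Apply Lemma 2 with parameter $\kappa\eta$. At the grid point $z$ nearest to the maximizer in the angle variables,
$$|\Delta(z)|\ge E-C_Q\big(\pi\,m(\kappa\eta)/G+\kappa\big)E\ge E/2,$$
if we first take $\kappa$ small and then $C_*$ large. The first estimate of a run from $z$ gives $|\Delta(z)|\le2r$. Hence
$$E\le4/C_*.\tag{7}$$

*Step 3: cancellation.* Choose a member of the cover with $f(z)\in Y$. By (5), choose $j$ with
$$|P_j\Phi_{j,0}\Delta(z)|\ge(4C_1+6)E.\tag{8}$$
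Let $\bar y$ be a grid point of $Y$ with $|\bar y-f(z)|\le C/G$. We compare the test run from $z$ with the reference run from $\bar y$, and mark the latter by bars. In both, time $0$ is the start of $\tilde{\mathbf c}_j$. Thus
$$e_0=\Delta(z),\qquad\bar e_0=0.$$
Both runs pass the safety checks and reach the holding phase within the ball of radius $\rho_j$. Lemma 8 and $\lambda^{-T}\le E$ give
$$|P_je_\ell|,\ |P_j\bar e_\ell|\le(1+2C_1)E.\tag{9}$$

The model's two states at time $0$ differ by at most $E+C/G$. They receive the same commands until time $\ell$, and $f'$ is $L$-Lipschitz. Hence $|z'_t-\bar z'_t|\le C(E+1/G)$ for $t<\ell$.

Both pairs lie in the concentric half of $Q_{j,t}$, where the inverse of $\chi_{Q_{j,t}}$ is Lipschitz. Lemma 2, with parameter $\kappa' E$, gives
$$\Big|P_j\sum_{t<\ell}\Phi_{j,t+1}\big(\Delta(z'_t)-\Delta(\bar z'_t)\big)\Big|\le C\big(m(\kappa' E)(E+1/G)+\kappa'\big)E,\tag{10}$$
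where $C$ does not depend on $\kappa'$ or $C_*$. Fix $\kappa'\le1$ with $C\kappa'\le1/2$.

As $C_*\to\infty$, (7) gives $E\,m(\kappa'E)\to0$ uniformly. Also
$$m(\kappa'E)/G\le m(\kappa'\eta)/G\le C_{\kappa'}/C_*.$$
So the right side of (10) is at most $E$ for large $C_*$.

Subtract the expansions (6) for the two runs, and use (9) and (10):
$$|P_j\Phi_{j,0}\Delta(z)|\le2(1+2C_1)E+2E+E=(4C_1+5)E.$$
This contradicts (8). ∎

### A.5 Safety and sample complexity

*Proof of Theorem 2.* On $\mathcal E$, the true state is among those covered by each safety check. Repeated executions follow the same trajectory. Parts (i) and (ii) therefore follow from Lemma 1 and Theorem 1.

For a $\nu$-smooth kernel, apply Proposition 2 with $\eta=\epsilon$. For an analytic kernel, apply it with $\mathcal K'$ containing a box $Q\subset\mathcal W$ and with $\eta=(\epsilon/C)^{1/\alpha}$, where $C$ and $\alpha$ come from Lemma 3. In this case $m(\eta)\le C'm(\epsilon)$ and $\log(1/\eta)\le C'\log(1/\epsilon)$. In both cases, (iii) holds at the end of a round $i_0$ that does not depend on $\epsilon$, $\delta$ or $\sigma$. It persists because $\mathcal F_n$ decreases.

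Up to round $i_0$ there are at most $Cm(\epsilon)^d$ runs, each of length at most $C\log(1/\epsilon)$. So there are at most $CH_\epsilon$ estimates. Each uses at most $C(1+\sigma^2\log(H_\epsilon/\delta))$ measurements, and each measurement takes at most $C\log(1/\epsilon)$ time steps. This proves both counts.

For (iv), we have $v\circ f\le\bar v_n$ everywhere. By (iii), $\bar v_n\le v\circ f+qL_v\epsilon$ on $\mathcal K$. Moreover, (3) gives $\bar R_{qL_v\epsilon}(S_0)\subseteq\bar R_0(S_0)\subseteq\mathcal K$. Both inclusions now follow by induction from (3).

For (v), $F_n(z)$ contains $f(z)$ and lies in the ball of radius $\epsilon$ around it, for every $z\in\mathcal Z$. The sets in (2) can only grow when $F_n(z)$ shrinks. ∎

### A.6 Examples and lower bounds

*Proof of Proposition 1.* Let $Z_0\subset\operatorname{int}\mathcal Z$ be a small open cube around $0$ that every member of $\mathcal F$ maps into $\mathcal X_0$. Then $Z_0\subset\mathcal W$. By controllability, any loop that ends with $q$ steps at the origin under a fixed gain is regular.

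Moreover, the map from $q+1$ actions to the final state, starting at $0$, has rank $q<p(q+1)$ at zero. So there are arbitrarily small loops of $q+1$ constant commands that are not all zero.

(a) Repeating the command $Jx$ at least $q$ times gives regular loops with matrices $(A+BJ)^s$. These stretch every vector for large $s$. The existence of a rational $J$ follows from pole placement and continuity.

(b) Let $\lambda_-<0<\lambda_+$ be the roots of $\lambda^2+b\lambda=a$. Along a trajectory, a variation satisfies $\ddot\xi=a\xi\cos\psi-b\dot\xi$. Thus $\omega=\dot\xi-\lambda_-\xi$ satisfies
$$\dot\omega=\lambda_+\omega+a(\cos\psi-1)\xi.$$
Resting at the origin makes every variation with $\omega\ne0$ unbounded.

The remaining direction is $(\xi,\dot\xi)=(1,\lambda_-)$. Along a sufficiently small nonzero loop, $\xi$ stays close to $e^{\lambda_-t}$ and is therefore positive. The term $\cos\psi-1$ is nonpositive and not identically zero. Hence $\omega<0$ at the end of the loop, and resting afterwards stretches this direction too.

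(c) We work in the open set of functions $g$ with $g(0)=0$ and $\max_j\|g_j\|_k<B_g$ for which invertibility, controllability and instability hold. The boundary of the norm ball is nowhere dense. Consider the property that finitely many regular loops in $Z_0$ stretch every direction. It is open, because RKHS convergence implies $C^1$ convergence, and regular loops persist by the implicit function theorem. We show that it is dense.

Take a small nonzero loop. Delete its initial zero actions, stop at its first return to the origin, and append $q$ zero actions. Its first pair $z_0=(0,u_0)$ has $u_0\neq0$ and occurs only once. Its matrix is $N=N'\partial_xf(z_0)$, with $N'$ invertible.

The RKHS contains all polynomials multiplied by a suitable fixed Gaussian. By Hermite interpolation, small perturbations of $g$ can change $\partial_xf(z_0)$ in any direction, while fixing $f(z_0)$ and the values and first derivatives at the other pairs of the loop. So $N$ ranges over an open set of matrices, while $A$ stays fixed.

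Let $P\ne0$ be the unstable projector of $A$. For $N$ outside a proper algebraic set, $\bigcap_{l<q}\ker PN^l=\{0\}$. For such $N$ and each $\xi\ne0$, there is $l$ for which $A^sN^l\xi$ is unbounded in $s$. For $s\ge q$, the product $A^sN^l$ is the matrix of a regular loop in $Z_0$. By compactness, finitely many of these loops suffice. ∎

*Proof of Theorem 3.* Suppose that an event has probability at least $7/8$ under $f$ and at most $1/8$ under $f'$. Then the total variation distance of the two laws is at least $3/4$. By Pinsker's inequality, their Kullback–Leibler divergence exceeds $1$.

(a) Put $x_\epsilon=1-2\epsilon$. Under disturbances of size $\epsilon$, the action $-1$ maps each $x\in[\frac12,x_\epsilon]$ into $[-\epsilon,x-\epsilon]$. The action $-2x$ maps each $|x|\le\frac12$ into $\mathcal X_0$. So $x_\epsilon\in\mathcal R^\epsilon_{\max}$.

Take $\varphi$ in the RKHS with $\varphi(0,0)=0$ and $\varphi(1,-1)=3$, and let $f'=f+\epsilon\varphi$. For small $\epsilon$, this system satisfies Assumptions 1 and 2, is increasing in both arguments, and has $f'(x_\epsilon,-1)\ge x_\epsilon$. No policy recovers from $x_\epsilon$ under $f'$. The event $x_\epsilon\in\mathcal R_n$ therefore separates the two systems. The divergence of $n$ one-step measurements is at most $Cn\epsilon^2/\sigma^2$.

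(b) We use disjoint bumps, as in [6]. The RKHS is the Sobolev space $H^{\nu+d/2}$, with an equivalent norm. A smooth bump of height $2\epsilon$ and width $s\le1$ has norm at most $C\epsilon s^{-\nu}$. Take $s$ to be a large multiple of $\epsilon^{1/\nu}$. This gives $N=\Omega(\epsilon^{-d/\nu})$ alternatives in $\mathcal F$, which differ from $f$ on disjoint subsets of $\mathcal K\setminus\{0\}$. The event that all reported models are within $\epsilon$ of $f$ on $\mathcal K$ separates $f$ from each alternative.

Within $t$ time steps under $f$, some bump is visited with probability at most $t/N$. The two processes coincide until that visit, so $t/N\ge3/4$. For a one-step learner, some bump receives at most $n/N$ measurements in expectation. The corresponding divergence is at most $2\epsilon^2n/(\sigma^2N)$.

(c) The class $\mathcal F$ is complete in the RKHS metric. By Baire's theorem, there is an integer $C_0$ such that the systems with $C_f\le C_0$ are dense in some ball of the subspace $\{g(0)=0\}$.

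Kühn [18] proved that the logarithm of the $\epsilon$-covering number of the Gaussian RKHS unit ball, in the supremum norm on a cube, has order $\log^{d+1}(1/\epsilon)/(\log\log(1/\epsilon))^d=H_\epsilon$. A linear constraint costs only $O(\log(1/\epsilon))$, and a fixed rescaling preserves the order. So there are $\exp(\Omega(H_\epsilon))$ systems with $C_f\le C_0$ that are pairwise more than $2\epsilon$ apart on $\mathcal K$.

After $\lceil C_0b(\epsilon)\rceil$ measurements, the learner identifies each of them with probability at least $3/4$. Every measurement has a uniformly bounded mean, so it carries conditional mutual information at most $C/\sigma^2$. Fano's inequality gives $b(\epsilon)=\Omega(H_\epsilon)$.

(d) Let $f'=f+\epsilon\varphi$, where $\varphi$ has coordinates in the RKHS, $\varphi(0)=0$ and $\|\varphi\|_{\mathcal K}=2$. For small $\epsilon$, it belongs to $\mathcal F$ and maps into $\mathcal X$. Under any common actions, the two trajectories satisfy $|e_{t+1}|\le|e_t|/2+C\epsilon$. They therefore stay within $2C\epsilon$ of each other. Each measurement contributes $O(\epsilon^2/\sigma^2)$ to the divergence, whatever the length of the experiment, and the event used in (b) separates the two systems. ∎
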